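\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ok}{\hfill$\Box$}

\begin{document}

\begin{center}
{\bf\Large High-dimensional Inference for Sufficient Dimension Association
from a Compressed Design: The $ps^2$ Barrier}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
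\end{center}

\begin{quotation}\small
\noindent{\bf Abstract}
The sufficient dimension association (SDA) method tests whether a predictor
affects a response by reducing the $n\times p$ design to one residual vector,
computed without the response. It assumes Gaussian predictors with an
$s$-sparse precision matrix and leaves the regression unrestricted. We ask how
much of the design any such reduction must keep. Suppose that the precision
matrix is well conditioned, $p\ge n$ and $s^2\log p=o(n)$, and that the design
is compressed in an arbitrary way to $B$ bits before the response is used. We
prove that the minimax estimation error and the detection boundary are at least
of order $\{\psi/(n\log(e\psi))\}^{1/2}$, where
$\psi=1\vee\min\{s,\,p/n,\,s\sqrt{p/B}\}$. The bound is attained up to
logarithmic factors for all $B\gtrsim n\log p$ when $s\le n^{1/3}$. If
$s\to\infty$ and $p/n\to\infty$, root-$n$ inference therefore needs order
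$ps^2$ bits. Conversely, order $ps^2\log^6p$ bits suffice when
$s^2\log^5p=o(n)$. Near the largest sparsity allowed in the SDA theory, the
summary must be as large as the whole design, up to powers of $\log p$. The
proof rests on a new inequality showing that the sign bias of a random sum of
Gaussian columns remains hidden far beyond one bit per column.
\end{quotation}

\section{Introduction}

A gene expression study may record tens of thousands of probes on a few hundred
subjects and relate them to many clinical outcomes. It is then attractive to
adjust each probe for the others once, without reference to any outcome, and to
keep only the result. Each conditional question becomes a univariate one, and no
outcome has to be modeled.

\citet{ye} develop this idea through the sufficient dimension association (SDA).
They regress the predictor of interest on the other predictors by the LASSO and
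average the residuals within slices of the response. The predictors are
Gaussian, each row of their precision matrix has about $s$ nonzero entries, and
the regression may be nonlinear and dense. For a fixed number of slices, they
state root-$n$ asymptotic normality when $s\log p=o(\sqrt n)$. They also observe
inflated type I errors in some simulations, and suggest screening, SCAD or the
adaptive LASSO as remedies.

Plugging in a regularized estimator is known to cause bias \citep{dml}.
\citet{niu} exhibit the resulting loss of level in a conditional independence
test. The usual correction also regresses the response on the other predictors
\citep{shah}. For linear models with dense coefficients, \citet{bfz} obtain the
optimal rate by a correction that depends on the response. These methods return
to the full design after the response is seen, which is the step that the SDA
method avoids. Between the two extremes lie many possibilities. One could keep
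several residual vectors, principal components, screened columns or random
projections. The question is how much must be kept.

This article answers that question for arbitrary summaries of the design. With
$\psi=1\vee\min\{s,p/n,s\sqrt{p/B}\}$, we show that a $B$-bit summary cannot
give an error smaller than $\sqrt{\psi/n}$, apart from a constant and a factor
$\sqrt{\log(e\psi)}$. This holds whenever $p\ge n$ and $s^2\log p=o(n)$. We
construct estimators that match the bound up to logarithms when
$B\gtrsim n\log p$ and $s^3\le n\psi$. When $s$ and $p/n$ diverge and
$s^2\log^5p=o(n)$, we show that the summary size needed for root-$n$ inference
is $ps^2$, up to a factor $\log^6p$. For example, if $p=n^2$ and $s=n^{0.49}$,
about $n^{2.98}$ bits are necessary and sufficient. The design has $n^3$
entries, and the SDA method keeps $n$ numbers.

The closest information-theoretic results concern two parties who estimate or
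test a correlation \citep{hadar,st}. For a correlation vector of constant
length in dimension $p$, the cost of testing is of order $p$ bits. Our bound
continues up to $ps^2$ bits, where dependence between the response and the
design is easy to detect, and it requires a different argument.

Section \ref{sec:model} gives the model, defines summaries and compares our
problem with earlier ones. Section \ref{sec:lower} presents the lower bound.
Sections \ref{sec:est} and \ref{sec:upper} introduce the estimators and their
properties, and Section \ref{sec:cons} returns to the SDA tests. Section
\ref{sec:disc} describes what remains open. All proofs are in the Appendix.

\section{Sufficient Dimension Association from a Compressed Design}
\label{sec:model}

\subsection{Assumptions and notations}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\op}$ for the operator
norm, $e_j$ for a coordinate vector and $\gamma_d$ for the law $N(0,I_d)$. The
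map $\soft_\lambda(z)=\mathrm{sign}(z)(|z|-\lambda)_+$ acts entrywise.
Throughout, $\ell=\log p$.

Let $X_0$ be the predictor of interest, $W\in\R^p$ the remaining predictors and
$Y$ a real response. There are $n$ independent observations, collected in
$\bx\in\R^n$, $\bW\in\R^{n\times p}$ and $\by\in\R^n$. Fix $K>1$ and an integer
$s=s_n\ge1$. We impose two conditions.
\begin{description}
\item[(C1)] Sparse Gaussian design: $(X_0,W)\sim N(0,\Theta^{-1})$, the
eigenvalues of $\Theta$ lie in $[1/K,K]$, and every row of $\Theta$ has at most
$s$ nonzero off-diagonal entries.
\item[(C2)] Growth: $n\to\infty$, $p\ge n$ and $s^2\log p=o(n)$.
\end{description}
Let $\cP$ be the set of all laws of $(X_0,W,Y)$ that satisfy (C1). The law of
$Y$ given the predictors is unrestricted. The sparsity requirement in (C2) is
slightly weaker than that of \citet{ye}. Positive constants $c$ and $C$ may
change from line to line and depend only on $K$ unless stated otherwise. All
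$O_p$ statements are uniform over $\cP$.

Write $X_0=\zeta^\top W+Z$, where $Z$ is independent of $W$. By (C1), $\zeta$
has at most $s$ nonzero entries. For a slice $\mathcal J$ of the response, put
$D=I(Y\in\mathcal J)$. The SDA is
\[
\nu=\Cov(Z,D).
\]
It vanishes under $H_0:Y\indep X_0\mid W$. We take $\mathcal J=(0,\infty)$ for
definiteness; the upper bounds hold for every fixed slice. We also write
$\Gamma=\Cov(W)$, $\Omega=\Gamma^{-1}$ and $\mu=\E(DW)$. The Cauchy--Schwarz
inequality gives $\|\mu\|\le\sqrt K$.

\subsection{Summaries of the design}

Let $S$ be a random seed independent of the data, and let $B\ge1$. A
{\it $B$-bit summary} is a measurable function $M=M(\bx,\bW,S)$ that takes at
most $2^B$ values. A {\it $B$-bit procedure} consists of a summary and an
estimator or test that is a function of
\[
(M,\ S,\ \bx,\ \by).
\]
Thus the predictor of interest and the unsliced response are available exactly,
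and there is no limit on computation. The only restriction is that $\bW$ enters
through $M$, which is formed without $\by$.

The minimax error and the index that governs it are
\begin{align*}
\cE(B)&=\inf\Big\{r>0:\ \sup_{P\in\cP}P(|\hat\nu-\nu|>r)\le0.1
\text{ for some $B$-bit estimator }\hat\nu\Big\},\\
\psi&=1\vee\min\Big\{s,\ \frac pn,\ s\sqrt{\frac pB}\Big\}.
\end{align*}

\subsection{Relationship to known lower bounds}

With the full data, \citet{bfz} identify $n^{-1/2}+s\ell/n$ as the minimax
detection rate for one coefficient of a dense linear model. Their work builds on
\citet{cg}, and \citet{xie} treat general linear functionals in sparse
regression. When $s\ell=o(\sqrt n)$, the rate of \citet{bfz} is $n^{-1/2}$, so
it does not separate the SDA method from one that uses the whole design. We
borrow from these papers the idea of aligning a sparse perturbation of the
design with the regression vector. In our construction the regression vector has
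up to $s^2$ nonzero entries, and the perturbation occupies a small random part
of its support.

\citet{st} show that order $p/\tau^2$ bits are necessary and sufficient to
distinguish a Gaussian correlation vector of length $\tau$ from zero. Their
bounds use hypercontractivity and the data processing inequality of
\citet{hadar}, with independence as the reference law. \citet{tan} study the
estimation of covariance matrices when the variables are split between parties.
In our problem the correlation between $Y$ and $W$ has constant length under
both hypotheses. Once $B\gg p$, neither hypothesis need resemble independence.
We compare the two directly, and show that the orientation of the correlation
relative to $\zeta$ remains hidden.

\section{Statistical Inference}

\subsection{Lower bound}\label{sec:lower}

We first consider a single random vector that is close to Gaussian in
transportation distance, and ask how well it can be told from its negative after
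scaling and smoothing.

\begin{lemma}\label{lem1}
Let $g:\R^d\to[-1,1]$ be $1$-Lipschitz, let $\rho>0$, and put
$F(a)=\int g(\rho a+z)\,d\gamma_d(z)$. Let $A=G+\Delta$, where $G\sim\gamma_d$
and $\Delta$ may depend on $G$. Suppose that $\E\|\Delta\|^2\le r$, and set
$\chi=I(\rho\|\Delta\|\le1)$ and $\Lambda=1+\|\E AA^\top\|_{\op}$. Then, for an
absolute constant $C$,
\[
\big|\E[\chi\{F(A)-F(-A)\}]\big|
\le C\big(\rho\|\E A\|+\rho^2\sqrt{r\Lambda}\big).
\]
\end{lemma}

The Lipschitz property alone gives a bound of order $\rho\sqrt r$. Lemma
\ref{lem1} gains a further factor $\rho$, in every dimension, when the mean is
small, the second moment matrix is bounded and long displacements are removed.
The next lemma applies it to each term of a random signed sum. The removed terms
cannot be bounded one at a time, but their score contributions are orthogonal.

\begin{lemma}\label{lem2}
Let $\bA$ be a $d\times p$ matrix of independent standard normal entries, with
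columns $A_1,\dots,A_p$ and $d\le p$. Let $M$ be a function of $\bA$ with at
most $2^B$ values. Let $m\le p/2$, $0<\rho\le m^{-1/2}$ and $\alpha\le1/4$. Fix
numbers $w_j\ge1/2$ and $\alpha_j\ge0$ with $w_j\alpha_j\le\alpha$ for all $j$.

Independently of $\bA$, draw distinct indices $J=(J_1,\dots,J_m)$ with
probability proportional to $\prod_kw_{J_k}$. For $\theta\in[-1,1]$ and given
$(\bA,J)$, draw independent signs $\sigma_k$ with means $\theta\alpha_{J_k}$.
Put
\[
y=\rho\sum_{k=1}^m\sigma_kA_{J_k}+\sqrt2\,\eta,
\]
where $\eta\sim\gamma_d$ is independent of everything else. Then the laws of
$(M,y)$ under $\theta=1$ and $\theta=-1$ are at total variation distance at most
\[
C\alpha\sqrt{\frac{B+md}{p}},
\]
for an absolute constant $C$.
\end{lemma}

The signs themselves can reveal a bias $\alpha$ as soon as $m\alpha^2$ is large.
Lemma \ref{lem2} says that, if $m\alpha^2d/p$ is small, learning the bias from
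$y$ costs order $\alpha^{-2}$ bits for every column of $\bA$. In the
application, $y$ is the response and $\sigma_k$ is the sign of a regression
coefficient. Of the $m$ relevant predictors, at most $s$ are neighbors of $X_0$.
This creates a bias of order $s/m$ and, up to a logarithm, a confounding effect
of order $s/\sqrt{mn}$. Taking $m\asymp s^2/\psi$ gives our main result.

\begin{theorem}\label{thm1}
Assume (C2). For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that the
following holds for all large $n$. For every $B\ge1$ and every $B$-bit test
$\phi$ with values in $[0,1]$, there are $P_0,P_1\in\cP$ such that $P_0$
satisfies $H_0$,
\[
\nu(P_1)\ge c_\varepsilon\sqrt{\frac{\psi}{n\log(e\psi)}},
\qquad\text{and}\qquad
\E_{P_1}\phi\le\E_{P_0}\phi+\varepsilon.
\]
Both laws can be taken to be centered Gaussian linear models in which every edge
of the predictor graph meets $X_0$. Consequently,
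\[
\cE(B)\ge c\sqrt{\frac{\psi}{n\log(e\psi)}}.
\]
\end{theorem}

\subsection{Estimators}\label{sec:est}

We now construct procedures that show how accurate Theorem \ref{thm1} is. They
run in polynomial time and use the values of $s$ and $K$. Take disjoint sets of
observations $I_0,I_1,I_2$, each of size $n'=\lfloor n/3\rfloor$. From $I_0$,
compute the pilot estimators $\hat\zeta$ and $\hat\Omega$ of Lemma \ref{lem3}
below. Define
\[
R_i=X_{0i}-\hat\zeta^\top W_i,\qquad V_i=\hat\Omega W_i,\qquad
\hat\delta=\frac1{n'}\sum_{i\in I_1}R_iV_i .
\]
None of these quantities involves the response. Our estimators have the familiar
debiased form
\begin{equation}\label{est}
\hat\nu(\beta)=\frac1{n'}\sum_{i\in I_1}R_iD_i-\beta^\top\hat\delta ,
\end{equation}
where $\beta$ does not use the observations in $I_1$. The summary always
contains $(R_i)_{i\in I_1}$. Each real number is stored with $O(\ell)$ bits. We
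consider four choices.
\begin{description}
\item[(a)] {\it No correction.} Take $\beta=0$. This is a sample-split SDA
estimator.
\item[(b)] {\it Linear correction.} Take $\beta=n'^{-1}\sum_{i\in I_2}D_iW_i$.
To evaluate \eqref{est}, it is enough to store $W_i^\top\hat\delta$ for
$i\in I_2$.
\item[(c)] {\it Sampled columns.} Let $\hat\mu$ be the average of $D_iW_i$ over
$r$ fixed rows of $I_2$, and let $h=\soft_\lambda(\hat\mu)$ with
$\lambda=C\sqrt{\ell/r}$. Use the seed to draw $j_1,\dots,j_k$ independently and
uniformly from $\{1,\dots,p\}$, and take
$\beta=(p/k)\sum_{l=1}^kh_{j_l}e_{j_l}$. The summary stores the corresponding
$r\times k$ block of $\bW$ and the $k$ corresponding entries of $\hat\delta$.
\item[(d)] {\it Iterated correction.} Take $L=\lceil\log_2n\rceil$ disjoint
batches of $r=\lceil s^2\ell^4\rceil$ rows from $I_2$. Store $\hat\delta$ and the
pairs $(W_i,V_i)$ for these rows. Start from $\beta_0=0$. For $l=0,\dots,L-1$,
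let $\hat\mu_l$ be the average of $W_i(D_i-\beta_l^\top V_i)$ over batch $l$, and
set
\[
\beta_{l+1}=\beta_l+\soft_{(2l+1)\lambda}(\hat\mu_l),\qquad
\lambda=C\sqrt{\ell/r}.
\]
Take $\beta=\beta_L$.
\end{description}
Thresholding the marginal covariances follows \citet{bfz}. The use of a fresh
batch at each step of (d) is modeled on the golfing scheme of \citet{gross}.

\subsection{Theoretical properties}\label{sec:upper}

The pilot estimators combine the linear programs of \citet{clime} with the
desparsification of \citet{jv}. The next lemma is of a standard type, and we
include a short proof.

\begin{lemma}\label{lem3}
Under (C1) and (C2), there are estimators $\hat\zeta$ and
$\hat\Omega=\hat\Omega^\top$, computed from the predictors in $I_0$, with the
following property for large $n$. With probability at least $1-1/p$, the vector
$\zeta-\hat\zeta$ has at most $s$ nonzero entries, each row of
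$\Omega-\hat\Omega$ has at most $2s+1$ nonzero entries, and all these entries
are bounded in absolute value by $C\sqrt{\ell/n}$.
\end{lemma}

Choices (a), (b) and (c) correspond to the three terms in the minimum that
defines $\psi$.

\begin{theorem}\label{thm2}
Under (C2), there are constants $C_0$ and $C$ such that, for all large $n$ and
all $B\ge C_0n\log p$,
\[
\cE(B)\le C\log p\,\sqrt{\frac{\psi}{n}+\frac{s^3}{n^2}} .
\]
\end{theorem}

Theorems \ref{thm1} and \ref{thm2} agree up to logarithmic factors whenever
$s^3\le n\psi$, and so for every $B\ge C_0n\log p$ if $s\le n^{1/3}$. If in
addition $p\ge ns$, then over this range of $B$, and ignoring logarithms,
\[
\cE(B)\approx
\begin{cases}
\sqrt{s/n}, & B\le p,\\
\sqrt{s/n}\,(p/B)^{1/4}, & p\le B\le ps^2,\\
1/\sqrt n, & B\ge ps^2 .
\end{cases}
\]
Enlarging the summary from one residual vector to $p$ bits gains at most
logarithmic factors. Beyond that point the error decreases only as the fourth
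root of the summary size.

The term $s^3/n^2$ in Theorem \ref{thm2} comes from the error in $\hat\Omega$.
Choice (d) removes it at the root-$n$ end of the range.

\begin{theorem}\label{thm3}
Assume (C2) and $s^2\log^5p=o(n)$. There are constants $C_0$ and $C$ such that
$\cE(B)\le C/\sqrt n$ for all large $n$ and all $B\ge C_0\,ps^2\log^6p$.
\end{theorem}

The proofs of Theorems \ref{thm2} and \ref{thm3} give uniform $O_p$ bounds.
Rejecting for large $|\hat\nu|$ therefore attains any prescribed level and power
at a separation of the same order. Combining Theorems \ref{thm1} and \ref{thm3}
locates the root-$n$ threshold.

\begin{corollary}\label{cor1}
Assume (C2), $s\to\infty$ and $p/n\to\infty$. If $B=o(ps^2)$, then
$\sqrt n\,\cE(B)\to\infty$. If $s^2\log^5p=o(n)$ and $B\ge C_0\,ps^2\log^6p$,
then $\cE(B)\asymp n^{-1/2}$.
\end{corollary}

Indeed, $B=o(ps^2)$ forces $\psi\to\infty$, while $\psi/\log(e\psi)\ge1$ always.
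If $p$ grows polynomially in $n$, $p/n\to\infty$ and
$s=\lfloor\sqrt n/\log^3p\rfloor$, the corollary requires order $np/\log^6p$
bits.

\subsection{Consequences for the SDA tests}\label{sec:cons}

Theorem \ref{thm1} covers every test computed from $(\bx,\by)$ and from residual
vectors that are fitted without the response and stored in finite precision. It
makes no difference how the residuals are fitted, which transformations of $Y$
are used, or how the test is calibrated. Under the assumptions of Corollary
\ref{cor1}, a method that keeps $T$ vectors in $\R^n$, at $O(\log p)$ bits per
entry, needs $T\gtrsim ps^2/(n\log p)$ for root-$n$ inference. The vectors may be
residuals, principal components, or columns screened by their correlation with
$X_0$.

It follows that Theorem 1 of \citet{ye} does not hold along all sequences of
models that satisfy its conditions. Take $p=n^2$, $s=\lfloor n^{1/4}\rfloor$ and
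two slices divided at zero. The LASSO residual vector has norm at most
$\|\bx\|$. With probability tending to one, it can therefore be stored in
$O(n\log n)$ bits while changing the SDA estimator by at most $1/n$. Here
$\psi=s$. By Theorem \ref{thm1}, along some sequence of Gaussian linear models
the error exceeds $c\,n^{-3/8}/\sqrt{\log n}$ with probability bounded away from
zero. These models have balanced slices and bounded conditional moments. They
also satisfy the restricted eigenvalue condition with probability tending to one
\citep{rwy}. The discrepancy arises in the proof of Lemma 1 of that paper, where
a tail bound for centered variables is applied to $DW_j$. Its mean $\mu_j$ need
not vanish, even under $H_0$.

\section{Discussion}\label{sec:disc}

Sparsity of the precision matrix lets one residual represent the predictor of
interest at the population level. Our results show that this reduction has no
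counterpart in the sample that preserves root-$n$ accuracy, once $s$ and $p/n$
diverge. The necessary summary size grows linearly in the number of predictors
and quadratically in the degree of their graph.

{\it Order of access.} The restriction that matters is that the summary precedes
the response. If the $n$ slice indicators are first passed to the holder of the
design, that party can compute estimator (d) and return a single number.

{\it Weak edges.} The least favorable designs have edges of size at most
$n^{-1/2}$. Our lower bound does not apply if the graph is known, or if a
minimum edge strength makes it recoverable. \citet{ye} impose a minimum strength
for their screening step, but not for their limit theorem.

{\it Remaining gaps.} We have not determined the exact powers of $\log p$. When
$s^3\gg n\psi$, Theorem \ref{thm1} remains valid and Corollary \ref{cor1} still
locates the root-$n$ threshold under its stated conditions. We do not know
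whether the lower bound is attained at smaller summary sizes in that case.

\appendix
\section{Proofs}

Besides standard concentration and information inequalities, we use two facts.
The Gaussian Poincar\'e inequality gives $\Var f(G)\le L^2$ for an $L$-Lipschitz
function $f$ and $G\sim\gamma_d$. The inequality of \citet{tal} states that every
law $Q$ on $\R^d$ has a coupling $A\sim Q$, $G\sim\gamma_d$ with
\begin{equation}\label{T2}
\E\|A-G\|^2\le2\,\KL(Q\,\|\,\gamma_d).
\end{equation}
An optimal coupling can be chosen measurably in $Q$
\citep[Corollary 5.22]{villani}.

\subsection{Proof of Lemma \ref{lem1}}

Replacing $g$ by its odd part preserves the assumptions and the difference
$F(A)-F(-A)$. We may thus assume that $g$ is odd and bound $|\E\chi F(A)|$.
Define random elements of the Hilbert space $L^2(\gamma_d)$ by
\[
U(z)=g(\rho G+z),\qquad
V(z)=\chi\exp\big(\rho\Delta^\top z-\rho^2\|\Delta\|^2/2\big).
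\]
The Gaussian shift formula gives $\chi F(A)=\langle U,V\rangle$. Since $g$ is
odd, $\langle\E U,1\rangle=0$. Hence
\begin{equation}\label{split}
\E\chi F(A)=\E\langle U-\E U,\,V-1\rangle+\langle\E U,\,\E(V-\chi)\rangle .
\end{equation}

The Poincar\'e inequality, applied for each $z$, gives
$\E\|U-\E U\|_{L^2}^2\le\rho^2$. Also,
\[
\|V-1\|_{L^2}^2=(1-\chi)+\chi\big(e^{\rho^2\|\Delta\|^2}-1\big)
\le2\rho^2\|\Delta\|^2 .
\]
The first term of \eqref{split} is therefore at most $\rho^2\sqrt{2r}$ in
absolute value.

For the second term, note that $\|\E U\|_{L^2}\le1$. Let $(\Delta',\chi')$ be an
independent copy of $(\Delta,\chi)$, and let $H=\E\Delta\Delta^\top$. Using
$e^x-1\le x+x^2$ for $|x|\le1$, we obtain
\[
\|\E(V-\chi)\|_{L^2}^2
=\E\big[\chi\chi'\big(e^{\rho^2\Delta^\top\Delta'}-1\big)\big]
\le\rho^2\|\E\chi\Delta\|^2+\rho^4\,\mathrm{tr}(H^2).
\]
Since $H\preceq2\E AA^\top+2I$, we have $\|H\|_{\op}\le2\Lambda$ and
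$\mathrm{tr}(H^2)\le2\Lambda r$. Finally,
$\E\chi\Delta=\E A-\E(1-\chi)\Delta$. The Cauchy--Schwarz inequality in each
direction and Markov's inequality give
\[
\|\E(1-\chi)\Delta\|^2\le P(\chi=0)\,\|H\|_{\op}\le2\Lambda\rho^2r .
\]
Substituting these bounds into \eqref{split} proves the lemma. \ok

\subsection{Proof of Lemma \ref{lem2}}

Fix a test $\phi(M,y)\in[0,1]$, and define
\[
g_M(z)=\int\phi(M,z+z')\,d\gamma_d(z'),\qquad
f_M(z)=\int g_M(z+z')\,d\gamma_d(z').
\]
The function $g_M$ takes values in $[0,1]$. It is $1$-Lipschitz because
$\nabla g_M(z)=\int z'\phi(M,z+z')\,d\gamma_d(z')$. Write $a_k=A_{J_k}$ and
$f=f_M(\rho\sum_k\sigma_ka_k)$. Differentiating the likelihood of the signs gives
\begin{equation}\label{score}
\frac{d}{d\theta}\E_\theta\phi=\E_\theta\Big[f\sum_{k=1}^mT_k\Big],\qquad
T_k=\frac{\alpha_{J_k}\sigma_k}{1+\theta\alpha_{J_k}\sigma_k}.
\end{equation}
Here $\alpha_j\le2\alpha\le1/2$. It suffices to bound \eqref{score} uniformly in
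$\theta\in[-1,1]$.

{\it Step 1: the conditional law of one column.} Fix $k$. Let $\cF_k$ be
generated by $M$ and $(J_l,a_l)_{l\ne k}$, and let $\cR$ be the complement of
$\{J_l:l\ne k\}$ in $\{1,\dots,p\}$. Given $\cF_k$, the index $J_k$ is
independent of $\bA$ and equals $j\in\cR$ with probability
$w_j/\sum_{i\in\cR}w_i$. The denominator is at least $p/4$. Put
\[
c_{kj}=\frac{\alpha_jw_j}{\sum_{i\in\cR}w_i}\le\frac{4\alpha}{p},\qquad
c_k=\sum_{j\in\cR}c_{kj}\le4\alpha,\qquad
Q_k=\frac1{c_k}\sum_{j\in\cR}c_{kj}\,\mathcal L(A_j\mid\cF_k),
\]
with $Q_k=\gamma_d$ if $c_k=0$. Thus, for bounded measurable $h$,
\begin{equation}\label{tilt}
\E[\alpha_{J_k}h(a_k)\mid\cF_k]=c_k\int h\,dQ_k .
\end{equation}
Let $r_k=2\KL(Q_k\|\gamma_d)$, let $\bar a_k$ be the mean of $Q_k$, and let
$\Lambda_k=1+\|\int aa^\top dQ_k(a)\|_{\op}$. We claim that
\begin{equation}\label{three}
\E c_kr_k\le\frac{8\alpha B}{p},\qquad
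\E c_k\|\bar a_k\|\le4\alpha\sqrt{\frac dp},\qquad
\E c_k\Lambda_k\le C\alpha .
\end{equation}

Given $(J_l,a_l)_{l\ne k}$ alone, the columns $\bA_{\cR}$ are independent and
standard normal. Relative entropy is convex, and it is superadditive when the
reference law is a product. Hence
\[
\E c_kr_k
\le\frac{8\alpha}p\,\E\sum_{j\in\cR}
\KL\big(\mathcal L(A_j\mid\cF_k)\,\|\,\gamma_d\big)
\le\frac{8\alpha}p\,I\big(\bA_{\cR};M\mid(J_l,a_l)_{l\ne k}\big).
\]
The mutual information is at most the entropy of $M$, which is at most $B$. This
proves the first bound. The $c_{kj}$ depend only on $(J_l)_{l\ne k}$, which is
independent of $\bA$. Jensen's inequality therefore gives
\[
\E c_k\|\bar a_k\|\le\E\Big\|\sum_{j\in\cR}c_{kj}A_j\Big\|
\le4\alpha\sqrt{d/p},\qquad
\E c_k\Lambda_k\le4\alpha+\frac{4\alpha}p\,\E\|\bA\|_{\op}^2 .
\]
Since $d\le p$, we have $\E\|\bA\|_{\op}^2\le Cp$, and \eqref{three} follows.

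{\it Step 2: coupling.} Take an optimal coupling of $Q_k$ and $\gamma_d$. By
\eqref{T2}, its cost is at most $r_k$. Draw $G_k$ from the conditional law of the
second coordinate given that the first equals $a_k$. By \eqref{tilt}, this is
well defined almost surely on $\{\alpha_{J_k}>0\}$; elsewhere set $G_k=0$. Given
$(\bA,J)$, make these draws independently for all $k$, and independently of the
signs. Put $\chi_k=I(\rho\|a_k-G_k\|\le1)$. We split $T_k$ in \eqref{score} as
$(1-\chi_k)T_k+\chi_kT_k$.

{\it Step 3: long displacements.} Given $(\bA,J,G_1,\dots,G_m)$, the $\chi_k$ are
fixed. The $T_k$ are independent and centered, with variances
$\alpha_{J_k}^2/(1-\theta^2\alpha_{J_k}^2)\le3\alpha\,\alpha_{J_k}$. Since
$|f|\le1$, equations \eqref{tilt} and \eqref{three} and Markov's inequality give
\begin{equation}\label{long}
\Big|\E_\theta f\sum_k(1-\chi_k)T_k\Big|^2
\le3\alpha\sum_k\E\,\alpha_{J_k}(1-\chi_k)
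\le3\alpha\rho^2\sum_k\E c_kr_k\le\frac{24\alpha^2B}{p}.
\end{equation}

{\it Step 4: short displacements.} Put $z_k=\rho\sum_{l\ne k}\sigma_la_l$.
Summing over the two values of $\sigma_k$ yields
\[
\E_\theta f\chi_kT_k=\tfrac12\,\E_\theta\big[\alpha_{J_k}\chi_k
\{f_M(z_k+\rho a_k)-f_M(z_k-\rho a_k)\}\big].
\]
Given $\cF_k$, the vector $z_k$ is independent of $(J_k,a_k,G_k)$, because the
law of the other signs depends only on $(J_l)_{l\ne k}$. Condition on $\cF_k$ and
$z_k$. Weighted by $\alpha_{J_k}$, the law of $(a_k,G_k)$ is $c_k$ times the
coupling of Step 2. Lemma \ref{lem1} with $g=g_M(z_k+\cdot)$ then gives
\[
|\E_\theta f\chi_kT_k|
\le C\,\E\big[c_k\big(\rho\|\bar a_k\|+\rho^2\sqrt{r_k\Lambda_k}\big)\big]
\le C\alpha\big(\rho\sqrt{d/p}+\rho^2\sqrt{B/p}\big),
\]
where the last step uses \eqref{three} and the Cauchy--Schwarz inequality. Sum
over $k$, use $\rho\le m^{-1/2}$, and add the bound from \eqref{long}. The
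derivative \eqref{score} is at most $C\alpha\sqrt{(B+md)/p}$ in absolute value.
Integration over $\theta$ proves the lemma. \ok

\subsection{Proof of Theorem \ref{thm1}}

It suffices to take $\varepsilon\le1/8$ and to prove the statement with
$\E_{P_1}\phi\le\E_{P_0}\phi+C\varepsilon$. For a centered Gaussian pair $(Z,Y)$,
\begin{equation}\label{stein}
\nu=\frac{\Cov(Z,Y)}{\sqrt{2\pi\Var(Y)}} .
\end{equation}
If $\psi=1$, take $\Theta=I$ and compare $Y=\eta$ with
$Y=\varepsilon X_0/\sqrt n+\eta$, where $\eta$ is independent standard normal
noise. The relative entropy between the full samples is $\varepsilon^2/2$, so
Pinsker's inequality and \eqref{stein} give the claim. From now on let $\psi>1$,
so that $\psi=\min\{s,p/n,s\sqrt{p/B}\}$.

{\it Step 1: the prior.} Set
\[
m=\Big\lceil\frac{s^2}{\psi}\Big\rceil,\qquad q=\frac{\varepsilon s}{m},\qquad
\lambda=2\sqrt{\log(e\psi)},\qquad \tau=\frac1{2\lambda\sqrt n}.
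\]
Then $s\le m\le2s^2/\psi$ and $q\le\varepsilon$. By (C2), $m\le s^2\le p/2$ for
large $n$. The definition of $\psi$ gives
\begin{equation}\label{choice}
mq^2\le\varepsilon^2\psi,\qquad
\frac{q^2mn}{p}\le\varepsilon^2,\qquad
\frac{q^2B}{p}\le\frac{\varepsilon^2\psi^2B}{s^2p}\le\varepsilon^2 .
\end{equation}
Draw independently a uniform tuple $J$ of $m$ distinct indices, fair signs
$\sigma_1,\dots,\sigma_m$, and Bernoulli$(q)$ variables $b_1,\dots,b_m$. Define
\[
v=\frac1{\sqrt m}\sum_k\sigma_ke_{J_k},\qquad
u=\tau\sum_kb_k\sigma_ke_{J_k},\qquad a=\varepsilon q\tau\sqrt m .
\]
Given these parameters, let $X_0\sim N(0,1)$, $G\sim\gamma_p$ and
$\eta\sim N(0,1)$ be independent, and put $W=X_0u+G$. The two responses are
\[
P_0:\ Y=\varepsilon v^\top W+\sqrt2\,\eta,\qquad\qquad
P_1:\ Y=2aX_0-\varepsilon v^\top W+\sqrt2\,\eta .
\]
The law $P_0$ satisfies $H_0$. The precision matrix of the predictors is
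\[
\Theta=\begin{pmatrix}1+\|u\|^2&-u^\top\\-u&I_p\end{pmatrix},
\]
whose eigenvalues lie between $(1+\|u\|)^{-2}$ and $(1+\|u\|)^2$.

By Markov's inequality, the event $\{\sum_kb_k\le s\}$ has prior probability at
least $1-\varepsilon$. On this event $\|u\|^2\le s/n\to0$, so $P_0,P_1\in\cP$ for
large $n$. Moreover, $\Var(Z)=(1+\|u\|^2)^{-1}\ge1/2$. Under $P_1$ we have
$\Cov(Z,Y)=2a\Var(Z)$ and $\Var(Y)\le C$. Thus \eqref{stein} gives
\[
\nu(P_1)\ge ca=\frac{c\,\varepsilon^2\tau s}{\sqrt m}
\ge c\,\varepsilon^2\sqrt{\frac{\psi}{n\log(e\psi)}} .
\]
We show that the two mixture laws of $(M,S,\bx,\by)$, under the unconditioned
prior, are within $C\varepsilon$ in total variation. Conditioning the prior on
$\{\sum_kb_k\le s\}$ adds at most $2\varepsilon$. Some value of the parameters
then gives the required pair $(P_0,P_1)$.

{\it Step 2: rotation.} The vector $\bx$ is independent of the parameters.
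Condition on it, and assume $0<\|\bx\|\le2\sqrt n$. The excluded event has
probability at most $\varepsilon$ for large $n$. Put $t=\tau\|\bx\|$, so that
$t\le1/\lambda\le1/2$. Let the columns of $O\in\R^{n\times(n-1)}$ form an
orthonormal basis of $\bx^\perp$, and define
\[
\xi=\bW^\top\bx/\|\bx\|,\qquad \bA=O^\top\bW .
\]
Given the parameters, $\xi\sim N(\|\bx\|u,I_p)$. The matrix $\bA$ has independent
standard normal entries and is independent of $\xi$ and the parameters. For fixed
$(\bx,\xi,S)$, the summary $M$ is a function of $\bA$.

The response is equivalent to the pair $y_0=\bx^\top\by/\|\bx\|$ and
$y=O^\top\by$. The variable $v^\top\xi$ has mean $tq\sqrt m=a\|\bx\|/\varepsilon$
and variance $1+t^2q(1-q)\le2$. With the upper sign for $P_0$ and the lower sign
for $P_1$,
\[
y_0=a\|\bx\|\pm\varepsilon\big(v^\top\xi-tq\sqrt m\big)+\sqrt2\,\eta_0,\qquad
y=\pm\frac{\varepsilon}{\sqrt m}\sum_k\sigma_kA_{J_k}+\sqrt2\,\eta',
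\]
where $(\eta_0,\eta')\sim\gamma_n$ is independent of the other variables. The
distance between $N(z,2)$ and $N(0,2)$ is at most $|z|/2$. Deleting the middle
term of $y_0$ therefore changes each joint law by at most $\varepsilon$. After
the deletion, $y_0$ has the same law under both mixtures and is independent of
the rest given $\bx$. We may discard it.

{\it Step 3: the posterior given $\xi$.} Define
\[
w(z)=1-q+qe^{-t^2/2}\cosh(tz),\qquad h(z)=qe^{-t^2/2}\sinh(tz),
\]
and note that $w\ge1/2$. After averaging over the $b_k$, the density of $\xi$
given $(J,\sigma)$, relative to $\gamma_p$, is
\[
\prod_k\big\{1-q+qe^{t\sigma_k\xi_{J_k}-t^2/2}\big\}
=\prod_k\{w(\xi_{J_k})+\sigma_kh(\xi_{J_k})\}.
\]
Given $\xi$, the tuple $J$ thus has probability proportional to
$\prod_kw(\xi_{J_k})$. Given $(\xi,J)$, the signs are independent with means
$h(\xi_{J_k})/w(\xi_{J_k})$.

Replace $\sigma_k$ by an independent fair sign whenever $|\xi_{J_k}|>\lambda$. A
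sign with mean $z$ has relative entropy at most $z^2$ with respect to a fair
sign, and $\xi_{J_k}$ has density $w$ relative to $\gamma_1$. The relative
entropy between the joint laws before and after the replacement is thus at most
\[
m\int_{|z|>\lambda}\frac{h(z)^2}{w(z)}\,d\gamma_1(z)
\le2mq^2\int_{|z|>\lambda}e^{|z|}\,d\gamma_1(z)
\le C\varepsilon^2\psi e^{-\lambda^2/4}\le C\varepsilon^2 .
\]
By Pinsker's inequality, each mixture changes by at most $C\varepsilon$.

{\it Step 4: application of Lemma \ref{lem2}.} Condition also on $(\xi,S)$, whose
law is the same under both mixtures. Multiply each column $A_j$ by
$\mathrm{sign}(\xi_j)$ and each $\sigma_k$ by $\mathrm{sign}(\xi_{J_k})$. This
changes neither $y$ nor the law of $\bA$. The two mixtures are now the cases
$\theta=1$ and $\theta=-1$ of Lemma \ref{lem2}, with
\[
d=n-1,\qquad \rho=\frac{\varepsilon}{\sqrt m},\qquad w_j=w(\xi_j),\qquad
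\alpha_j=\frac{|h(\xi_j)|}{w(\xi_j)}\,I(|\xi_j|\le\lambda).
\]
Since $t\lambda\le1$, we have $w_j\alpha_j\le q\sinh(1)\le2q$, so we may take
$\alpha=2q\le1/4$. By \eqref{choice}, the distance is at most
$Cq\sqrt{(B+mn)/p}\le C\varepsilon$. This proves the statement about tests.

For the last assertion, apply that statement with $\varepsilon=1/2$, and let
$\nu_*$ be the resulting lower bound on $\nu(P_1)$. If $\cE(B)<\nu_*/2$, some
$B$-bit test $I(\hat\nu>\nu_*/2)$ has size at most $0.1$ and power at least $0.9$
whenever $\nu\ge\nu_*$. This is a contradiction. \ok

\subsection{Proof of Lemma \ref{lem3}}

Let $\Sigma=\Theta^{-1}$, and let $\hat\Sigma$ be the sample second moment matrix
on $I_0$. Every entry of
\[
\hat\Sigma-\Sigma,\qquad \hat\Sigma\Theta-I,\qquad \Theta\hat\Sigma\Theta-\Theta
\]
is a centered average of products of two Gaussian variables with variances at
most $K$. By Bernstein's inequality and a union bound, with probability at least
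$1-1/p$ all these entries are bounded in absolute value by
$\lambda_0=C\sqrt{\ell/n}$. We work on this event. By (C2), $s\lambda_0\to0$.

Let column $j$ of $\tilde\Theta$ minimize $\|z\|_1$ subject to
$\|\hat\Sigma z-e_j\|_\infty\le\lambda_0$. Write $H=\tilde\Theta-\Theta$, with
columns $H_j$. The true column is feasible and has at most $s+1$ nonzero entries.
Hence $\|H_j\|_1\le2\sqrt{s+1}\,\|H_j\|$ and
\[
K^{-1}\|H_j\|^2\le H_j^\top\Sigma H_j
\le2\lambda_0\|H_j\|_1+\lambda_0\|H_j\|_1^2 .
\]
It follows that $\|H_j\|_1\le Cs\lambda_0\le1/2$ for large $n$. The symmetric
matrix
$\check\Theta=\tilde\Theta+\tilde\Theta^\top-\tilde\Theta^\top\hat\Sigma\tilde\Theta$
satisfies
\[
\check\Theta-\Theta=(\Theta-\Theta\hat\Sigma\Theta)+H^\top(I-\hat\Sigma\Theta)
+(I-\hat\Sigma\tilde\Theta)^\top H ,
\]
so its entrywise error is at most $2\lambda_0$. Thus
$\hat\Theta=\soft_{2\lambda_0}(\check\Theta)$ vanishes wherever $\Theta$ does and
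has entrywise error at most $4\lambda_0$. Now
\[
\zeta=-\Theta_{W0}/\Theta_{00},\qquad
\Omega=\Theta_{WW}-\Theta_{W0}\Theta_{0W}/\Theta_{00}.
\]
Define $\hat\zeta$ and $\hat\Omega$ by the same formulas with $\hat\Theta$ in
place of $\Theta$, and set them to zero if any step is undefined. The claims
follow because $\Theta_{00}\ge1/K$ and all entries of $\Theta$ are bounded by $K$
in absolute value. \ok

\subsection{Proof of Theorem \ref{thm2}}

Condition on the observations in $I_0$, and work on the event of Lemma
\ref{lem3}. Put $\delta=\zeta-\hat\zeta$ and
$\omega=(\Omega-\hat\Omega)\Gamma\delta$. The symmetric matrix
$\Omega-\hat\Omega$ has operator norm at most $Cs\sqrt{\ell/n}=o(1)$, and its
rows have Euclidean norm at most $C\sqrt{s\ell/n}$. Therefore
\begin{equation}\label{pilot}
\begin{gathered}
\|\delta\|_1\le Cs\sqrt{\ell/n},\qquad \|\delta\|\le C\sqrt{s\ell/n},\\
\|\omega\|\le Cs^{3/2}\ell/n,\qquad \|\delta-\omega\|_\infty\le C\sqrt{\ell/n}.
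\end{gathered}
\end{equation}
The estimator \eqref{est} is the average of $R_i(D_i-\beta^\top V_i)$ over $I_1$,
where $R_i=Z_i+\delta^\top W_i$. Given $\beta$, the summands are independent with
second moments at most $C(1+\|\beta\|^2)$. Their mean is $\nu+b(\beta)$, where
\[
b(\beta)=\delta^\top(\mu-\Gamma\hat\Omega\beta)
=\delta^\top\mu-(\delta-\omega)^\top\beta .
\]
Consequently,
\begin{equation}\label{master}
\hat\nu(\beta)-\nu=b(\beta)+O_p\big((1+\|\beta\|)/\sqrt n\big).
\end{equation}

{\it Rounding.} By Markov's inequality and a union bound, all stored numbers lie
in $[-p^2,p^2]$ with probability tending to one. Truncate them to this interval
and round them to multiples of $p^{-10}$. Each then takes at most $C_1\ell$ bits
for an absolute constant $C_1$. Soft thresholding is $1$-Lipschitz, so rounding
changes the estimators (a)--(c) by $O(p^{-7})$. Take $C_0=2C_1$. Then (a) and (b)
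fit within $B$ bits.

{\it Choice (a).} Here $|b(0)|\le\sqrt K\|\delta\|$, and so
$n(\hat\nu-\nu)^2=O_p(s\ell)$.

{\it Choice (b).} Here $\E\beta=\mu$ and $\Cov(\beta)\preceq KI/n'$. Thus
$\|\beta\|^2=O_p(p/n)$ and
\[
b(\beta)=\omega^\top\mu-(\delta-\omega)^\top(\beta-\mu)
=O_p(\|\omega\|+n^{-1/2}).
\]
By \eqref{pilot} and \eqref{master}, $n(\hat\nu-\nu)^2=O_p(p/n+s^3\ell^2/n)$.

{\it Choice (c).} The variables $DW_j$ are uniformly sub-Gaussian. Hence
$\|\hat\mu-\mu\|_\infty\le\lambda$ with probability at least $1-1/p$. On this
event, $\|h\|\le\|\mu\|\le\sqrt K$ and $\|h-\mu\|_\infty\le2\lambda$. Taking
moments over the sampled columns gives
\[
\E\beta=h,\qquad \E\|\beta-h\|^2\le\frac{Kp}{k},\qquad
\Var\{(\delta-\omega)^\top\beta\}\le\frac{Kp}{k}\,\|\delta-\omega\|_\infty^2 .
\]
Since $b(\beta)=\delta^\top(\mu-h)+\omega^\top h-(\delta-\omega)^\top(\beta-h)$,
we obtain for $k\le p$ that
\begin{equation}\label{c}
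n(\hat\nu-\nu)^2
=O_p\Big(\frac{s^2\ell^2}{r}+\frac{p\ell}{k}+\frac{s^3\ell^2}{n}\Big).
\end{equation}
Let $T=\min\{B/(4C_1\ell),\,ps^2\ell\}$. If $T\ge p$, choose
\[
k=\Big\lfloor\sqrt{Tp/(s^2\ell)}\Big\rfloor,\qquad
r=\Big\lfloor\sqrt{Ts^2\ell/p}\Big\rfloor .
\]
For large $n$, we have $1\le k\le p$ and $1\le r\le s^2\ell\le n'$. The summary
holds at most $n+2T$ numbers and fits within $B$ bits. The first two terms in
\eqref{c} are at most
\[
Cs\ell^{3/2}\sqrt{p/T}\le C\big(\ell+s\ell^2\sqrt{p/B}\big).
\]
If $T<p$, then $B\le Cp\ell$, and choice (a) already attains this bound. Taking
the choice with the smallest bound gives
$n(\hat\nu-\nu)^2=O_p\{\ell^2(\psi+s^3/n)\}$. \ok

\subsection{Proof of Theorem \ref{thm3}}

We use choice (d), with the notation and rounding of the preceding proof. The
batches contain $Lr\le Cs^2\ell^5=o(n)$ rows, so they fit in $I_2$. The summary
holds at most $n+p+2pLr$ numbers, which take at most $C_0ps^2\ell^6$ bits for a
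suitable $C_0$.

On the event of Lemma \ref{lem3}, the matrix $N=I-\Gamma\hat\Omega$ satisfies
$\|N\|_{\op}\le1/2$ for large $n$. Let $\beta_l$ denote the iterates computed
from the rounded data, and put $\mu_l=\mu-\Gamma\hat\Omega\beta_l$. We show by
induction that, outside an event of probability at most $l/p$, one can write
$\mu_l=u_l+v_l$ with
\begin{equation}\label{induct}
\|u_l\|_\infty\le2l\lambda,\qquad \|v_l\|\le2^{-l}\sqrt K,\qquad
\|\beta_l\|\le2(1-2^{-l})\sqrt K .
\end{equation}
Here we also exclude, once and for all, the event that a stored number is
truncated. For $l=0$, take $u_0=0$ and $v_0=\mu$.

Suppose that \eqref{induct} holds at step $l$. Given the earlier batches, the
vectors $W_i(D_i-\beta_l^\top V_i)$ in batch $l$ are independent with mean
$\mu_l$. Their coordinates have bounded sub-exponential norms. Since $r\ge\ell$,
Bernstein's inequality shows that their average is within $\lambda/2$ of $\mu_l$
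in every coordinate, with probability at least $1-1/p$, if the constant in
$\lambda$ is large enough. Rounding contributes $O(p^{-7})\le\lambda/2$. Hence
$\|\hat\mu_l-\mu_l\|_\infty\le\lambda$.

Let $h_l=\soft_{(2l+1)\lambda}(\hat\mu_l)$. Since
$\|\hat\mu_l-v_l\|_\infty\le(2l+1)\lambda$, each coordinate of $h_l$ is no larger
in absolute value than the same coordinate of $v_l$. Thus
\[
\|h_l\|\le2^{-l}\sqrt K,\qquad \|\mu_l-h_l\|_\infty\le(2l+2)\lambda .
\]
Because $\mu_{l+1}=(\mu_l-h_l)+Nh_l$, the choices $u_{l+1}=\mu_l-h_l$ and
$v_{l+1}=Nh_l$ establish \eqref{induct} at step $l+1$.

As $L/p\to0$, the bounds \eqref{induct} hold at $l=L$ with probability tending to
one. Then $\|\beta_L\|\le2\sqrt K$, and by \eqref{pilot},
\[
|b(\beta_L)|=|\delta^\top\mu_L|
\le2L\lambda\|\delta\|_1+2^{-L}\sqrt K\,\|\delta\|
\le\frac{Cs\ell^2}{\sqrt{nr}}+\frac Cn\le\frac{C}{\sqrt n}.
\]
Rounding $R_i$ and $\hat\delta$ changes \eqref{est} by $O(p^{-7})$. Equation
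\eqref{master} now gives $\hat\nu-\nu=O_p(n^{-1/2})$. \ok

\begin{thebibliography}{99}

\bibitem[Bradic et~al.(2022)]{bfz}
Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear
models with nonsparse structures. {\it Annals of Statistics}, 50, 615--639.

\bibitem[Cai and Guo(2017)]{cg}
Cai, T.~T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear
regression: minimax rates and adaptivity. {\it Annals of Statistics}, 45,
615--646.

\bibitem[Cai et~al.(2011)]{clime}
Cai, T.~T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization
approach to sparse precision matrix estimation. {\it Journal of the American
Statistical Association}, 106, 594--607.

\bibitem[Chernozhukov et~al.(2018)]{dml}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W.
and Robins, J. (2018). Double/debiased machine learning for treatment and
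structural parameters. {\it Econometrics Journal}, 21, C1--C68.

\bibitem[Gross(2011)]{gross}
Gross, D. (2011). Recovering low-rank matrices from few coefficients in any
basis. {\it IEEE Transactions on Information Theory}, 57, 1548--1566.

\bibitem[Hadar et~al.(2019)]{hadar}
Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication
complexity of estimating correlations. arXiv:1901.09100.

\bibitem[Jankov\'a and van de Geer(2015)]{jv}
Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for
high-dimensional inverse covariance estimation. {\it Electronic Journal of
Statistics}, 9, 1205--1229.

\bibitem[Niu et~al.(2022)]{niu}
Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. (2022). Reconciling
model-X and doubly robust approaches to conditional independence testing.
arXiv:2211.14698.

\bibitem[Raskutti et~al.(2010)]{rwy}
Raskutti, G., Wainwright, M.~J. and Yu, B. (2010). Restricted eigenvalue
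properties for correlated Gaussian designs. {\it Journal of Machine Learning
Research}, 11, 2241--2259.

\bibitem[Sahasranand and Tyagi(2020)]{st}
Sahasranand, K.~R. and Tyagi, H. (2020). Communication complexity of distributed
high dimensional correlation testing. arXiv:2005.10571.

\bibitem[Shah and Peters(2020)]{shah}
Shah, R.~D. and Peters, J. (2020). The hardness of conditional independence
testing and the generalised covariance measure. {\it Annals of Statistics}, 48,
1514--1538.

\bibitem[Talagrand(1996)]{tal}
Talagrand, M. (1996). Transportation cost for Gaussian and other product
measures. {\it Geometric and Functional Analysis}, 6, 587--600.

\bibitem[Tan and Han(2026)]{tan}
Tan, J.~Y. and Han, G. (2026). Information-theoretic bounds for sparse
covariance estimation in the vertical-split distributed model. arXiv:2606.07124.

\bibitem[Villani(2009)]{villani}
Villani, C. (2009). {\it Optimal Transport: Old and New}. Springer.

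\bibitem[Xie and Huang(2026)]{xie}
Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in
sparse regression: separation rates and computational barriers.
arXiv:2605.21360.

\bibitem[Ye et~al.(2024)]{ye}
Ye, S., Rakshe, S. and Liang, Y. (2024). High-dimensional statistical inference
and variable selection using sufficient dimension association. arXiv:2410.19031.

\end{thebibliography}

\end{document}
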